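# How Many Shots Does a Trained Representation Waste? Sharp Laws for Overparameterized Meta-learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In overparameterized linear meta-learning, the few-shot risk depends on how the representation weights its eigen-directions. Earlier work designs these weights. We study the weights that a linear network picks by itself when it interpolates many earlier tasks, with $n_1$ samples each, using the smallest parameters. We compute this weighting at every depth and compare it with the Bayes learner on a new $n_2$-shot task, for an arbitrary task covariance. For isotropic features and $n_1,n_2\ll d$, two layers are as good as the Bayes learner with $\min\{n_1/2,\ n_2^2/(n_1+n_2)\}$ shots, and this number cannot be improved. Hence, beyond $n_1=n_2$, more data per earlier task makes the worst case worse. At depth $L$ the number of shots is effectively divided by a constant times $(n_1/n_2)^{1/(L-1)}$, and we find the sharp constant as $n_1/n_2\to\infty$. The best depth is about $\ln(n_1/n_2)$, and it still loses a factor $\frac e2\ln(n_1/n_2)$.

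## 1 Introduction

Meta-learning uses many related tasks to build a representation on which a new task can be learned from a few labels, or shots. For linear regression, Sun, Narang, Gulluk, Oymak and Fazel [1] showed that a good representation does more than select a subspace. When the few-shot learner is a minimum-norm interpolator, the scale given to each direction sets its inductive bias. They call these scales the *eigen-weighting*, optimize them for a given number $n_2$ of shots, and estimate the required covariance by a method of moments (MoM).

The experiment that motivates [1] uses another kind of representation: the frozen body of a network trained to fit its own data. Such a network also performs an eigen-weighting. It does so without knowing $n_2$, typically on tasks with $n_1\gg n_2$ samples. This raises two questions.

> **Q1:** Which eigen-weighting does a network produce when it fits the earlier tasks with the smallest parameters?
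>
> **Q2:** How many of the $n_2$ shots does this weighting waste, as a function of $n_1/n_2$ and the depth?

### 1.1 Our contributions

**The learned weighting.** Two layers learn a soft-thresholded square root of a shifted version of the MoM matrix of [1]. Deeper networks apply a hard threshold followed by approximately the power $1-1/L$ (Section 3).

**An exact law for two layers.** The representation is worth $\min\{n_1/2,\ n_2^2/(n_1+n_2)\}$ Bayes shots for every task covariance, and no more in the worst case (Section 4). No low-rank or eigengap condition is needed.

**A sharp law for every depth.** Let $m=n_1/n_2$. Depth reduces the loss from linear to logarithmic in $m$, and no depth removes it (Section 5).

| Depth | Worst-case factor by which the shots are divided |
|---|---|
| $L=2$ | $1+m$, for all $m\ge1$ |
| $L=3$ | $\sim\frac12\sqrt m$ |
| $L\ge3$ | $\sim\Big(\frac{(L-2)^2}{2(L-1)}\Big)^{\frac{L-2}{L-1}}m^{\frac1{L-1}}$ |
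| best depth, $L\sim\ln m$ | $\sim\frac e2\ln m$ |

### 1.2 Related work

**Designed representations.** Optimal weightings are studied in [1, 2, 3, 4]. Njaradi et al. [5] optimize the width of a PCA-pretrained representation. In these works the weighting is chosen by the analyst. Here it is the outcome of joint training.

**Norm-regularized multi-task learning.** Argyriou et al. [6] showed that trace-norm regularization learns a weighting equal to the square root of the covariance of the fitted task vectors. Du et al. [7] give norm-based transfer bounds for two layers. The closest guarantee is due to Boursier et al. [8]. They assume rank-$r$ tasks and truncate the estimate to rank $r$, and their transfer bound has a term of order $r^2d/n_1^2$ even with infinitely many tasks. Nakhleh et al. [9] show that many-task networks act as kernel methods, with a kernel defined implicitly by the optimum. We determine the weighting and its risk, and give matching upper and lower bounds over all task spectra.

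**Depth and shot mismatch.** Transfer in deep linear networks from one source task is analyzed in [10]. Cao et al. [11] study mismatched shot numbers for prototypical networks. At $n_1=n_2$, our factor 2 is the analogue of the factor 2 in block-sparse recovery with long blocks [12], and our fixed-point equation resembles state evolution for block soft thresholding [13]. We know of no earlier sharp law for $n_1\ne n_2$, at any depth.

## 2 Problem Setup

### 2.1 Data generation

We use the Gaussian case of the model in [1]. A task is a vector $\beta\sim N(0,\Sigma_T)$ in $\mathbb R^d$. Its samples are $y=x^\top\beta+\varepsilon$, with $x\sim N(0,\Sigma_F)$ and $\varepsilon\sim N(0,\sigma^2)$, all independent. Phase 1 has $T$ tasks with $n_1$ samples each. Phase 2 has a new task with $n_2$ samples. Write
$$S=d\,\Sigma_F^{1/2}\Sigma_T\Sigma_F^{1/2},\qquad \langle A\rangle=\operatorname{tr}(A)/d,\qquad m=n_1/n_2 .$$
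Thus $S/d$ is the canonical task covariance of [1].

**Assumption 1.** $\Sigma_F$ and $\Sigma_T$ commute, $\Sigma_{\min}I\preceq\Sigma_F\preceq I$, and $\|S\|\le s_{\max}$. The positive constants $\Sigma_{\min},s_{\max},\sigma$ do not depend on $d$.

**Assumption 2.** $d\to\infty$ at fixed ratios $\delta_i=n_i/d\in(0,1)$, and $T/d\to\infty$.

### 2.2 Training in the two phases

**Definition 1 (Learned representation).** Fix a depth $L\ge2$ and put $q=1/(L-1)$. Take any global minimizer of
$$\sum_{l=1}^{L-1}\|A_l\|_F^2+\sum_{i=1}^T\|b_i\|^2\quad\text{subject to}\quad X_iA_1\cdots A_{L-1}b_i=y_i\quad(1\le i\le T),$$
where $A_l\in\mathbb R^{d\times d}$ and $(X_i,y_i)$ are the data of task $i$. Set $\Lambda=A_1\cdots A_{L-1}$ and $\hat W=\Sigma_F^{1/2}\Lambda\Lambda^\top\Sigma_F^{1/2}$.

Phase 2 uses the interpolator $\hat\beta=\Lambda(X\Lambda)^\dagger y$ of [1]. Its expected squared prediction error, conditional on Phase 1, is denoted $\operatorname{risk}(\hat W)$. It is unchanged when $\hat W$ is rescaled.

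For $W\succeq0$ of rank greater than $\delta d$, define $\kappa>0$, $\Theta$ and $\Phi$ by
$$\Theta=W(W+\kappa I)^{-1},\qquad\langle\Theta\rangle=\delta,\qquad\Phi=I-\Theta,$$
and set
$$f_\delta(W)=\delta\,\frac{\sigma^2+\langle S\Phi^2\rangle}{\langle\Theta\Phi\rangle},\qquad\Psi_\delta(W)=\frac{\sigma^2+\langle S\Phi\rangle}{\kappa}.$$
These are the asymptotic risk and the asymptotic squared head norm with $\delta d$ samples (Lemma 1).

### 2.3 The Bayes benchmark

For $n>0$ let $\mathcal B(n)=kn/d$, where $k$ solves
$$D(k):=\sigma^2/k+\langle S(S+kI)^{-1}\rangle=n/d .$$
Up to $o(1)$, this is the risk of the posterior mean given $n$ shots and known covariances [14, Theorem 2.1]. It decreases in $n$ and is at least $\sigma^2$. Since $D$ is decreasing,
$$D(k)\ge n/d\quad\Longrightarrow\quad\mathcal B(n)\ge kn/d. \tag{1}$$

**Observation 1.** A designed weighting wastes nothing when $\delta=n/d$ is small. For $W=S+\tau I$ with $\tau=\sigma^2/(1-\delta)$, we have $f_\delta(W)=\delta(\kappa+\tau)$ and $D((1-\delta)\kappa)\ge\delta$. By (1), $f_\delta(W)\le\frac{1+\delta}{1-\delta}\mathcal B(n)$.

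## 3 The Learned Eigen-weighting

**Theorem 1 (Two layers).** Let $L=2$. There is a unique pair $\nu,\kappa_*>0$ such that
$$W_*=\Big(\big(\Sigma_F(S+\nu I)\big)^{1/2}-\kappa_*I\Big)_+$$
satisfies $\langle W_*(W_*+\kappa_*I)^{-1}\rangle=\delta_1$ and $f_{\delta_1}(W_*)=\delta_1\nu$. After a suitable rescaling of $\hat W$,
$$\|(\hat W+\kappa_*I)^{-1}-(W_*+\kappa_*I)^{-1}\|_F^2=o_P(d).$$
If $n_2\le n_1$ or $\Sigma_F=I$, then $\operatorname{risk}(\hat W)=f_{\delta_2}(W_*)+o_P(1)$. If $\Sigma_F=I$, then $\kappa_*^2=(1-\delta_1)\nu-\sigma^2$, so $W_*$ has full rank.

The MoM estimator of [1] targets $M=\Sigma_F\Sigma_T\Sigma_F$. The matrix under the square root is proportional to $M+n_1^{-1}f_{\delta_1}(W_*)\Sigma_F$. So the network implicitly performs all three steps of [1]: moment estimation, projection and eigen-weighting.

For deeper networks we use the *joint spectral law* of $(S,W)$. This is the law of a pair $(s,w)$ such that $\mathbb E[F(s)H(w)]=\langle F(S)H(W)\rangle$ for all functions $F,H$. The definitions of $f_\delta$ and $\mathcal B$ extend to any such law.

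**Theorem 2 (Deep networks).** Let $L\ge3$, $\Sigma_F=I$ and $\delta_2\le\delta_1<1/2$. Put $w_0=L-2$ and $g(w)=w^{q-1}(1+w)^2$. Every sequence of dimensions has a subsequence along which the following holds almost surely.

After a suitable rescaling of $\hat W$, the joint spectral laws of $(S,\hat W)$ are tight. For every limit point $(s,w)$ there are constants $a,\nu>0$ such that

1. $\mathbb E\frac w{1+w}=\delta_1$;
2. either $w=0$ and $s+\nu\le ag(w_0)$, or $w\ge w_0$ and $s+\nu=ag(w)$;
3. $\sigma^2+\mathbb E\frac{s-\nu w}{(1+w)^2}=0$.

Along a sequence converging to this law, $\operatorname{risk}(\hat W)$ converges to $f_{\delta_2}$ of the law.

## 4 Few-shot Learning with Two Layers

**Theorem 3.** Let $L=2$ and $\Sigma_F=I$, and define
$$n_{\rm eff}=\min\Big\{\frac{n_1}2,\ \frac{n_2^2}{n_1+n_2}\Big\}.$$

1. For every task covariance,
$$\operatorname{risk}(\hat W)\le\frac{1+\delta_2}{1-\max(\delta_1,\delta_2)}\,\mathcal B(n_{\rm eff})+o_P(1).$$
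2. Fix the ratios $n_1:n_2:n$ with $n>n_{\rm eff}$. There is $\gamma>0$ such that, for all sufficiently small $\delta_1$, some task covariance has $\operatorname{risk}(\hat W)\ge(1+\gamma)\mathcal B(n)-o_P(1)$.

For given $n_2$, the number $n_{\rm eff}$ is largest exactly at $n_1=n_2$. The harm from additional samples is already visible in the standard low-rank model.

**Example 1 (Spiked covariance).** Let $S=\operatorname{diag}(s_1I_r,0)$, with $r$ proportional to $d$ and $r<\min(n_1/2,n_2)$. Let $d\to\infty$, then $s_1\to\infty$, then $\delta_1\to0$ at fixed ratios $r:n_1:n_2$. The risk tends to
$$\sigma^2\frac{n_2}{n_2-r}\left[1+\frac{r(n_1-r)^2}{(n_1-2r)(n_2-r)^2}\right]. \tag{2}$$
The factor outside the bracket is the Bayes risk. The bracket is smallest at $n_1=3r$ and then increases without bound, asymptotically linearly in $n_1$.

The mechanism is as follows. The network puts weight on irrelevant directions in order to fit $n_1$ noisy labels per task. In Phase 2 this weight acts as a ridge penalty, and the penalty is too strong for $n_2$ shots.

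## 5 Depth and the Overall Cost of Training

For $L\ge3$ define
$$\Gamma=\Gamma_L(m)=\Big(\frac{(1-q)^2}{2q}\Big)^{1-q}m^q .$$

**Theorem 4.** For each $\epsilon\in(0,1)$ there are $m_0,\gamma>0$, depending only on $\epsilon$, with the following property. Let $L\ge3$, $\Sigma_F=I$, $\delta_1<1/2$ and $m\ge m_0$.

1. For every task covariance, $\operatorname{risk}(\hat W)\le(1+\epsilon)\,\mathcal B\big((1-\epsilon)n_2/\Gamma\big)+o_P(1)$.
2. For some task covariance, $\operatorname{risk}(\hat W)\ge(1+\gamma)\,\mathcal B\big((1+\epsilon)n_2/\Gamma\big)-o_P(1)$.

Because the constants do not depend on $L$, we can optimize over depth.

**Corollary 1 (Best depth).** As $m\to\infty$, $\min_L\Gamma_L(m)=(\frac e2+o(1))\ln m$, and every minimizer satisfies $L=(1+o(1))\ln m$.

Indeed, $\Gamma=\frac{m^q}{2q}\cdot(2q)^q(1-q)^{2-2q}$. The second factor is at least $1/4$ and tends to 1 as $q\to0$. The function $m^q/q$ has minimum $e\ln m$, attained at $q=1/\ln m$. This proves the corollary, and also gives
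$$q\Gamma\ge1/8,\qquad\Gamma\ge(e/8)\ln m. \tag{3}$$

## 6 Conclusion

A minimum-norm network calibrates its eigen-weighting to the sample size of the earlier tasks. On a task with $m$ times fewer samples, this costs a factor $1+m$ in shots at depth two, and a factor $\sim\frac e2\ln m$ at the best depth. The results concern Gaussian data, $T\gg d$ and global minimizers, and the two shot laws assume isotropic features. We do not treat tuned weight decay, or whether gradient descent finds the deep global minimizer.

## A Analysis of a fixed weighting

We whiten the features, so that $X$ is standard Gaussian and $\beta\sim N(0,S/d)$. The risk formula below is known [1, 2]. We need it uniformly over singular and unbounded weightings, so we include a proof by the standard leave-one-out method.

Fix $\delta=n/d$ and $c>0$. Call $W\succeq0$ *regular* if at least $n+cd$ of its eigenvalues are at least $c$, and at most $n-cd$ exceed $1/c$. For one task with $n$ samples, the smallest squared norm of an interpolating head is
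$$N(W)=\sup_\alpha\{2\alpha^\top y-\alpha^\top XWX^\top\alpha\}.$$
Both $N$ and $\Psi_\delta=\sigma^2/\kappa+\langle S(W+\kappa I)^{-1}\rangle$ decrease in $W$ and are homogeneous of degree $-1$.

**Lemma 1.** Uniformly over regular $W$:

(a) $\mathbb EN=\Psi_\delta+o(1)$, $\mathbb EN^2=O(1)$, and the $n$-shot risk is $f_\delta+o(1)$.

(b) If also $W\succeq cI$, then for each $\epsilon>0$ there is $c'>0$ with $\mathbb P(N\le\Psi_\delta-\epsilon)\le e^{-c'd}$ for large $d$.

*Proof.* Rotate so that $W$ is diagonal, and let $\theta_j,\phi_j$ be the entries of $\Theta,\Phi$. Regularity gives $c^2\le\kappa\le c^{-2}$. On the indices with $w_j\ge c$, the $\theta_j$ are bounded below and the $\phi_j$ sum to at least $cd$. So $\langle\Theta\Phi\rangle$ is bounded below.

Let $x_j$ be the columns of $X$. Put $K=XWX^\top$, $K_j=K-w_jx_jx_j^\top$ and $a_j=x_j^\top K_j^{-1}x_j$. An $n\times(n+l)$ standard Gaussian matrix $Z$ with $l\ge4$ satisfies
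$$\mathbb P\big(\|Z^\dagger\|\ge et\sqrt{n+l}/(l+1)\big)\le t^{-(l+1)}\qquad(t\ge1)$$
[15, Proposition 10.4]. Hence $\|K_j^{-1}\|=O(1/d)$ in every $L^p$. Also $K\succeq c_1dI$ with exponentially high probability, for some $c_1>0$.

Moment bounds for Gaussian quadratic forms, together with $|\operatorname{tr}K_j^{-1}-\operatorname{tr}K^{-1}|\le\|K_j^{-1}\|$, give $\max_j|a_j-\operatorname{tr}K^{-1}|\to0$ in every $L^p$. The identity $n=\sum_jw_ja_j/(1+w_ja_j)$ forces $\min_ja_j\le1/\kappa\le\max_ja_j$. Thus all $a_j$, and $\operatorname{tr}K^{-1}$, equal $1/\kappa+o(1)$ in every $L^p$.

Moreover $1/a_j$ is bounded in every $L^p$. To see this, let $v$ be the component of $x_j$ orthogonal to the other columns that have weight above $1/c$. Then $a_j\ge(v^\top x_j)^2/v^\top K_jv\ge c\|v\|^2/\|X\|^2$, and $\|v\|^2$ is chi-squared with at least $cd$ degrees of freedom.

(a) Let $Q=X^\top K^{-1}X$. Then $\mathbb E[N\mid X]=\sigma^2\operatorname{tr}K^{-1}+\langle SQ\rangle$. By sign symmetry $\mathbb EQ$ is diagonal, and $Q_{jj}=a_j/(1+w_ja_j)$. This gives the formula for $\mathbb EN$. The bound $N\le\|K^{-1}\|\|y\|^2$ gives the second moment.

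Put $\alpha=K^{-1}y$, $\alpha_j=K_j^{-1}(y-x_j\beta_j)$ and $\zeta_j=x_j^\top\alpha_j$. By Sherman–Morrison,
$$x_j^\top\alpha=\frac{a_j\beta_j+\zeta_j}{1+w_ja_j},\qquad\hat\beta_j=w_jx_j^\top\alpha,\qquad\alpha-\alpha_j=(\beta_j-\hat\beta_j)K_j^{-1}x_j .$$
In every $L^p$, the quantities $\beta_j,\zeta_j,\hat\beta_j,\|\alpha\|$ are $O(d^{-1/2})$, and $\|\alpha-\alpha_j\|=O(1/d)$.

Set $\nu=\kappa^2d\,\mathbb E\|\alpha\|^2$. Since $x_j$ is independent of $(\beta,\alpha_j)$, we have $\mathbb E\beta_j\zeta_j=0$ and $\kappa^2d\,\mathbb E\zeta_j^2=\nu+o(1)$. The ratio $(1+w_j/\kappa)/(1+w_ja_j)$ lies between $1$ and $1/(\kappa a_j)$, so
$$(w_j+\kappa)x_j^\top\alpha=\beta_j+\kappa\zeta_j+o(d^{-1/2})\quad\text{in }L^2 .$$
Inserting this in $N=\sum_jw_j(x_j^\top\alpha)^2$ gives $\kappa\mathbb EN=\langle\Theta\Phi(S+\nu I)\rangle+o(1)$. Comparison with the formula for $\mathbb EN$ yields $\nu\langle\Theta\Phi\rangle=\sigma^2+\langle S\Phi^2\rangle+o(1)$. The same expansion shows that the risk is $\sigma^2+\langle S\Phi^2\rangle+\nu\langle\Theta^2\rangle+o(1)=\delta\nu+o(1)$, as claimed.

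(b) In $\mathbb E[N\mid X]$, truncate the eigenvalues of $K^{-1}$ at $1/(c_1d)$. The resulting function of $X$ has mean $\Psi_\delta+o(1)$. It changes by $O(1/d)$ when one row of $X$ changes. For the trace this follows from interlacing. For $\langle SQ\rangle$ it holds because $W^{1/2}QW^{1/2}$ changes by a difference of two rank-one projections. McDiarmid's inequality gives exponential concentration.

Given $X$ with $K\succeq c_1dI$, the variable $N$ is a quadratic form in $n$ standard Gaussians whose matrix has norm $O(1/d)$. Bernstein's inequality completes the proof. ∎

## B Analysis of the learned weighting

### B.1 A variational principle

In this appendix $\kappa,\Theta,\Phi,\Psi$ refer to $\delta_1$. Define
$$P(W)=\big\langle(\Sigma_F^{-1/2}W\Sigma_F^{-1/2})^q\big\rangle,\qquad J(W)=\Psi(W)P(W)^{1/q}.$$
The function $J$ is scale invariant.

The minimum of $\sum_l\|A_l\|_F^2$ over factorizations of $\Lambda$ is $(L-1)\operatorname{tr}[(\Lambda\Lambda^\top)^q]$; see [16]. Rescale $\hat W$ so that $P(\hat W)=1$. It then minimizes the average head norm $\bar N=T^{-1}\sum_iN_i$ over $\{P\le1\}$.

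**Lemma 2.** There is $\epsilon_d\to0$ such that $W^+=\hat W+\epsilon_dI$ satisfies $J(W^+)\le\inf J+o_P(1)$. With probability tending to one, $\kappa(W^+)$ lies between two positive constants.

*Proof.* Fix $\epsilon\in(0,1)$. We first build a net. If $P(W)\le1$, then $\langle W^q\rangle\le1$. Split $W=\sum_{j\ge0}Y_jY_j^\top$ according to the eigenvalue ranges $[0,1]$ and $(2^{j-1},2^j]$. Then $\|Y_j\|\le2^{j/2}$, and $Y_j$ has at most $d2^{-(j-1)q}$ columns.

Approximate $Y_j$ to accuracy $\epsilon2^{-3j/2-2}$ in operator norm by a volumetric net, and add $2\epsilon I$ to the resulting sum. This gives a family $\mathcal V$ with
$$\log|\mathcal V|\le\sum_jd^22^{-(j-1)q}\log(1+2^{2j+3}/\epsilon)=O(d^2),$$
such that each $W$ with $P(W)\le1$ has a $V\in\mathcal V$ with $W+\epsilon I\preceq V\preceq W+3\epsilon I$. All such $V$ are regular, with a constant independent of $d$.

By Lemma 1(b), the probability that $N_i(V)\le\Psi(V)-\epsilon$ for at least $\epsilon T$ tasks is at most $2^Te^{-c'\epsilon dT}$. Since $T/d\to\infty$, a union bound over $\mathcal V$ shows that, with probability tending to one,
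$$\bar N(\hat W)\ge(1-\epsilon)\big(\Psi(\hat W+3\epsilon I)-\epsilon\big).$$

Next, $P(W+3\epsilon I)^{1/q}\le\omega:=(1+(3\epsilon/\Sigma_{\min})^q)^{1/q}$ whenever $P(W)\le1$. Choose a deterministic $W'$ with $P(W')=1$ and $J(W')\le\inf J+\epsilon$. The matrix $(W'+\epsilon I)/\omega$ is feasible and regular. Lemma 1(a) and Chebyshev's inequality give
$$\bar N(\hat W)\le\omega(\inf J+\epsilon)+o_P(1).$$
Combine the last two displays, use $\inf J\le J(I)=O(1)$, and let $\epsilon\to0$ slowly.

Finally, $\sigma^2/\kappa\le J(W^+)$ and $\delta_1\le\langle(W^+)^q\rangle/\kappa^q$ bound $\kappa$ on both sides. ∎

### B.2 Proof of Theorem 1

**Existence.** For each $\nu\ge\sigma^2$, the first equation determines $\kappa_*$ continuously, and
$$\Phi_*=\min\{I,\ \kappa_*(\Sigma_F(S+\nu I))^{-1/2}\}.$$
This matrix has bounded condition number and $\langle\Phi_*\rangle=1-\delta_1$. So $\Phi_*\succeq cI$, uniformly in $\nu$ and $d$. Hence $\nu\mapsto f_{\delta_1}(W_*)/\delta_1$ is continuous, bounded and larger than $\sigma^2$. It has a fixed point, and there $\nu$ and $\kappa_*$ lie between positive constants.

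**Stability.** Take any $W$ of rank above $n_1$. Let $A=\sigma^2+\langle S\Phi\rangle$, and define $A_*$ in the same way. Since $\langle\Phi\rangle=\langle\Phi_*\rangle$ and $\Phi^{-1}=I+W/\kappa$,
$$\Delta:=\langle(\Phi-\Phi_*)\Phi^{-1}(\Phi-\Phi_*)\rangle=\langle\Phi_*^2W\rangle/\kappa-\langle\Theta_*\Phi_*\rangle .$$
Cauchy–Schwarz and the fixed-point equation give
$$A_*^2\le A\big(\sigma^2+\langle\Phi_*S\Phi_*\Phi^{-1}\rangle\big)=A\big(\langle\Phi_*(S+\nu I)\Phi_*W\rangle/\kappa-\nu\Delta\big).$$
Also $\Phi_*(S+\nu I)\Phi_*\preceq\kappa_*^2\Sigma_F^{-1}$, with equality on the range of $W_*$. Therefore $\kappa_*^2J(W)\ge A_*^2+\nu A\Delta$, with equality at $W_*$. It follows that
$$J(W)-J(W_*)\ge\nu\sigma^2\kappa_*^{-2}\langle(\Phi-\Phi_*)^2\rangle .$$
This proves that $\Phi_*$ is unique, and hence so are $\nu$ and $\kappa_*$. Apply it to $W^+$ and rescale $\hat W$ by $\kappa_*/\kappa(W^+)$ to obtain the stated convergence.

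**Risk.** If $\Sigma_F=I$, the fixed-point equation reads
$$(1-\delta_1)\nu-\sigma^2=\langle\min\{S+\nu I,\kappa_*^2I\}\rangle .$$
The left side is below $\nu$. So $\kappa_*^2<\nu$, and the right side equals $\kappa_*^2$. Thus $W_*$ is bounded above and below, and is regular for every $\delta_2$. For general $\Sigma_F$, the relations $\Theta_*\preceq(1-c)I$ and $\langle\Theta_*\rangle=\delta_1$ make $W_*$ regular for $\delta_2\le\delta_1$.

By polynomial approximation, $\langle(F(\hat W)-F(W_*))^2\rangle=o_P(1)$ for each continuous $F$ on $[0,\infty]$. So $\hat W$ is regular with probability tending to one. The values of $\kappa$ at $\delta_2$, and hence of $f_{\delta_2}$, differ by $o_P(1)$ between the two matrices. Lemma 1(a) applies conditionally on Phase 1. ∎

### B.3 Proof of Theorem 2

Pass to a subsequence on which the spectral law of $S$ converges to some $\mu$, and the error in Lemma 2 vanishes almost surely. Let $h(\theta)=(\theta/(1-\theta))^q$. In terms of the joint spectral law of $(S,\Theta)$,
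$$J=AH^{1/q},\qquad A=\sigma^2+\mathbb E\,s(1-\theta),\qquad H=\mathbb Eh(\theta).$$
This functional is lower semicontinuous on the compact set of laws on $[0,s_{\max}]\times[0,1]$.

Every law with $s\sim\mu$, $\mathbb E\theta=\delta_1$ and $H<\infty$ has its value of $J$ attained in the limit by matrices. Indeed, draw $d$ independent pairs from it, match them to the eigenvectors of $S$ in order of $s$, and use the weights $\theta/(1-\theta)$. By the law of large numbers, $\kappa\to1$ and $J$ converges. Lemma 2 therefore implies that every limit point of the laws of $(S,\Theta(W^+))$ minimizes $J$ over this set of laws.

The set is convex, and $A,H$ are affine on it. So a minimizer also minimizes the linearization $\mathbb E[(a/q)h(\theta)-s\theta]$, where $a=A/H$. The optimal value of this linear problem is a finite convex function of the prescribed mean $\mathbb E\theta\in(0,1)$. Let $\nu$ be a subgradient at $\delta_1$. Then almost surely $\theta$ minimizes
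$$(a/q)h(\theta)-(s+\nu)\theta\quad\text{over }[0,1).$$

Put $w=\theta/(1-\theta)$, and note that $h'(\theta)=qg(w)$ and $h(\theta)=g(w)\theta(1-\theta)$.

- If $\theta>0$, stationarity gives $s+\nu=ag(w)$. Comparison with $\theta=0$ gives $1-\theta\le q$, that is, $w\ge w_0$.
- If $\theta=0$, comparison with $\theta=1-q$ gives $s+\nu\le ag(w_0)$.

In both cases $(s+\nu)\theta(1-\theta)=ah(\theta)$. Taking expectations and using $aH=A$ gives property 3, which forces $\nu>0$.

Rescale $\hat W$ by $1/\kappa(W^+)$. Its limit points are the laws of $(s,w)$ just described. Since $w<\infty$ and $\mathbb P(w\ge w_0)>\delta_1$, the matrices are eventually regular for $\delta_2$. Lemma 1(a) gives the risk. ∎

## C Analysis of the two-layer risk

### C.1 A comparison lemma

From now on, $\mathbb E$ averages over a joint spectral law, and
$$\theta=\frac w{w+t},\qquad\phi=1-\theta,\qquad\mathbb E\theta=\delta_2 ,$$
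where the last equation defines $t$. Both upper bounds absorb the noise into a surrogate spectrum $z$ and then use the following lemma.

**Lemma 3.** Let $z=w\ell(w)\ge0$, with $z=0$ when $w=0$. Suppose $\ell$ is continuous and increasing on an interval containing the nonzero values of $w$, and $u:=\mathbb Ez\phi^2/\mathbb E\theta\phi$ is finite. Then $u=t\ell(w_*)$ for some $w_*$ in the interval. Set
$$e=z\phi^2-u\theta\phi,\qquad G=z\phi^2+u\theta^2+(w_*/t)e .$$
Then $\mathbb Ee=0$, $\mathbb EG=\delta_2u$ and $G\le z\phi$. Also, for each $k>0$,
$$\min(z\phi,k\theta)\le\frac{zk}{z+k}. \tag{4}$$

*Proof.* Since $z\phi^2=t\ell(w)\theta\phi$, the number $u/t$ is a weighted average of $\ell$, and $e$ has the sign of $w-w_*$. The expectations follow from the definition of $u$. Next, $z\phi-G=e(w-w_*)/t\ge0$. The right side of (4) is a convex combination of $z\phi$ and $k\theta$. ∎

### C.2 Proof of Theorem 3(1)

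By Theorem 1 it suffices to bound $f_{\delta_2}(W_*)$. The claim is homogeneous in $(S,\sigma^2)$, so assume $\kappa_*=1$. Put $\tau_i=\sigma^2/(1-\delta_i)$ and $c=\delta_1/(1-\delta_1)$. Then $\nu=\tau_1+1+c$, and
$$z:=s+\tau_1=w\ell(w),\qquad\ell(w)=w+2-c/w,\qquad\mathbb E\frac w{1+w}=\delta_1 .$$
We apply Lemma 3 to this $z$.

**Step 1: removing the noise.** Since $\sigma^2=\tau_2(\mathbb E\phi^2+\mathbb E\theta\phi)$,
$$f_{\delta_2}\le\max(1,\tau_2/\tau_1)\,\delta_2u+\delta_2\tau_2 .$$
As $\sigma^2\le\mathcal B$, it remains to prove
$$(1-\delta_1)\delta_2u\le\mathcal B(n_{\rm eff}). \tag{5}$$

**Step 2: monotonicity in $t$.** The number $\lambda=u/t$ is the average of $\ell$ with weights $w/(w+t)^2$. Raising $t$ multiplies these weights by an increasing function of $w$. So $\lambda$ is nondecreasing in $t$, and so is $\delta_2u=\lambda\,\mathbb E[tw/(w+t)]$.

The case $n_2>n_1$, where $t<1$, therefore follows from the case $n_2=n_1$. Assume from now on that $t\ge1$. We have $z-(1+c)w=(w-c)(w+1)$ and $\mathbb E\frac{w-c}{w+1}=0$. So $\lambda=1+c=\ell(c)$ at $t=1$. Consequently $w_*\ge c$ and $u\ge t$.

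**Step 3: proof that $mu\ge t(t+w_*)$.** Put $b=c/(tw_*)\le1$, $\theta_*=w_*/(w_*+t)$, and
$$\omega=\theta+b\phi=\frac{w+c/w_*}{w+t}.$$
Since $z-\lambda w=(w-w_*)(w+c/w_*)$, the equation $\mathbb Ee=0$ says that $\mathbb E[(\theta-\theta_*)\omega]=0$. As $\omega$ is nondecreasing in $\theta$, this implies $\theta_*\ge\delta_2$. Hence $\mathbb E\omega\ge\delta_2+b(1-\theta_*)$.

Apply Jensen's inequality, with weights $\omega$, to the convex function $\theta\mapsto t/(1+(t-1)\theta)=(w+t)/(1+w)$:
$$\frac{\delta_1(1+w_*)}{w_*}=\mathbb E\frac{w+c/w_*}{1+w}\ge\frac{w_*+t}{1+w_*}\,\mathbb E\omega\ge\frac{(w_*+t)\delta_2+c/w_*}{1+w_*}.$$
Since $\delta_1(1+w_*)^2/w_*=\delta_1\lambda+c/w_*$, we get $m\lambda\ge t+w_*$, as required.

**Step 4: comparison with Bayes.** From $z\le w^2+2w$ and $u\ge t\ge1$,
$$e\le t^2\theta^2+(2t-u)\theta\phi\le t^2\theta .$$
Let $k=(1+m)u$. By Step 3, $G=u\theta+(1+w_*/t)e\le k\theta$. Lemma 3 now gives $G\le zk/(z+k)$. Taking expectations,
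$$\frac{\delta_2}{1+m}\le\mathbb E\frac z{z+k}\le\frac{\tau_1}k+\mathbb E\frac s{s+k}\le D\big((1-\delta_1)k\big).$$
The left side is $n_{\rm eff}/d$, so (1) proves (5). ∎

### C.3 Proof of Example 1 and Theorem 3(2)

Take $S=\operatorname{diag}(s_1I_r,0)$ and $\rho=r/d$. Since $D(k)\le\sigma^2/k+\rho$, we have $\mathcal B(n)\le\sigma^2n/(n-r)$ for $n>r$.

Put $x=\kappa_*/\sqrt\nu$ and $y=\sqrt{\nu/(s_1+\nu)}$. The equations of Theorem 1 become
$$x(1-\rho+\rho y)=1-\delta_1,\qquad x^2=1-\delta_1-\sigma^2/\nu .$$

Suppose first that $2\rho-\rho^2<\delta_1$ and $\rho<\delta_2$. Then $x\le(1-\delta_1)/(1-\rho)$ bounds $\nu$ uniformly in $s_1$. So $y\to0$ as $s_1\to\infty$, and the spike weights are asymptotic to $\sqrt{s_1}$. The other weights tend to $\bar w$, where
$$\bar w^2=\frac{\sigma^2(\delta_1-\rho)^2}{(1-\delta_1)(\delta_1-2\rho+\rho^2)}.$$
It follows that
$$t\to\bar t=\bar w\,\frac{1-\delta_2}{\delta_2-\rho},\qquad f_{\delta_2}\to\frac{\delta_2(1-\rho)(\sigma^2+\rho\bar t^2)}{(\delta_2-\rho)(1-\delta_2)}.$$
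Letting $\delta_1\to0$ at fixed ratios gives (2). The ratio of (2) to $\sigma^2n/(n-r)$ is
$$1+r\Big(\frac{n_1+n_2}{n_2^2}-\frac1n\Big)+O(r^2/n_2^2).$$
If $n>n_2^2/(n_1+n_2)$, this exceeds 1 for a small fixed $r/n_2$.

If instead $n>n_1/2$, choose $n_1/2<r<n$. For small $\delta_1$ we have $1-\rho<\sqrt{1-\delta_1}$. Since $x<\sqrt{1-\delta_1}$, the first equation bounds $y$ below uniformly in $s_1$. So the condition number $(1/y-x)/(1-x)$ of $W_*$ stays bounded, and $\phi$ stays bounded below. Then $f_{\delta_2}\ge\mathbb Es\phi^2\to\infty$ as $s_1\to\infty$, while $\mathcal B(n)$ stays bounded. ∎

## D Analysis of the deep risk

By the subsequence principle, it suffices to prove both parts of Theorem 4 for every law satisfying properties 1–3 of Theorem 2. In this appendix, $o(1)$ refers to $m\to\infty$, uniformly in $L$, $\delta_1$ and the law. By (3), $1/\Gamma=o(1)$. Define
$$b_q=\max_{x\ge0}\frac{x^q}{2+x}=2^{q-1}q^q(1-q)^{1-q},\qquad c_q=q(1-q)^{q-1}.$$
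Then $\Gamma=b_qm^q/c_q$. Recall that $q\le1/2$ and $w_0=(1-q)/q\ge1$.

### D.1 The surrogate spectrum

Let $\xi=(s-\nu w)/(1+w)^2$ and $z=s-\xi$. Then $\mathbb E\xi=-\sigma^2$, and $z=0$ when $w=0$. For $w\ge w_0$,
$$\xi=\frac{a\chi(w)-\nu}{1+w},\qquad z=w\ell(w),\qquad\ell(w)=aw^{q-1}(w+2)-\frac\nu{1+w}.$$
Here $\chi(w)=w^{q-1}(1+w)$ increases on $[w_0,\infty)$ from $\chi_0=(1-q)^{q-1}q^{-q}\ge1$. We have
$$a\chi_0<\nu\le a\chi_0/q=ag(w_0). \tag{6}$$
The left inequality holds because $\xi$ must take negative values. The right one holds because $\mathbb P(w>0)\le\delta_1/(1-q)<1$, so the case $w=0$ occurs.

The function $\ell$ is increasing on $[w_0,\infty)$. Indeed,
$$(1+w)^2\ell'(w)=\nu-a\big(2(1-q)-qw\big)w^{q-2}(1+w)^2 .$$
This is positive for $w\ge2w_0$. On $[w_0,2w_0]$ the subtracted term decreases from $a\chi_0$, so (6) applies.

By (6) and $\chi_0\le\chi(w)$,
$$aw^{q-1}(w+1-w_0)\le\ell(w)\le aw^q(1+2/w)\le3aw^q. \tag{7}$$
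The left side is at least $aw^q/w_0$. This yields the first two of the following bounds, and the third is immediate from (7):
$$\ell\ge qa\chi_0,\qquad\ell\ge c_qa(1+w)^q,\qquad\ell\ge aw^q/2\ \text{ if }w\ge2w_0. \tag{8}$$
Finally, $t\ge1$ gives $\theta\ge\frac w{1+w}\cdot\frac{1+w_0}{t+w_0}$. Taking expectations yields
$$qt\ge m-1. \tag{9}$$

### D.2 Proof of Theorem 4(1)

Apply Lemma 3 to $z$. Put $x=w/t$, $k=\Gamma u$ and $p=z/(z+k)$.

**Step 1: $f_{\delta_2}\le(1+o(1))\delta_2u$.** We have
$$\sigma^2+\mathbb Es\phi^2=\mathbb E\big[\phi^2\big(z-\xi x(2+x)\big)\big].$$
For $w\ge w_0$ and $m\ge2$, (6) gives $-\xi\le a\chi_0/(qw)$, and (9) gives $2+x\le5qw$. By (8), $-\xi x(2+x)\le5z/(qt)$. The claim follows from (9).

**Step 2: $\mathbb Ep\ge(1-o(1))\delta_2/\Gamma$.** We may assume $\mathbb Ep\le\delta_2/\Gamma$. Since $\theta\le p+(1-p)w/t$, we get $t\delta_2(1-1/\Gamma)\le\mathbb E(1-p)w$. Hölder's inequality, (8) and $(1-p)z=kp$ give
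$$\big(\mathbb E(1-p)w\big)^{1+q}\le\mathbb E\big[(1-p)w(1+w)^q\big]\Big(\mathbb E\frac w{1+w}\Big)^q\le\frac{k\delta_2\delta_1^q}{c_qa\Gamma}.$$
By the definition of $\Gamma$,
$$b_qat^{1+q}\le(1+o(1))k. \tag{10}$$

For $w\ge w_0$, let $v=2/(qw)\le4$. Then $1+2/w\le\exp(qv)\le(1+14v)^q$. By (7), (9) and (10),
$$z\le at^{1+q}\,x\Big(x+\frac{28}{qt}\Big)^q\le(1+o(1))\,k\,x(2+x).$$
Since $\phi^{-2}=1+x(2+x)$, this gives
$$z\phi^2\le(1+o(1))kp. \tag{11}$$

We now show that $G\le(1+o(1))kp$ pointwise. If $z\le kx$, then $G\le z\phi\le kp$ by Lemma 3. If $z>kx$, then $\theta\le p$ and $w>w_*$, and
$$G\le z\phi^2+u\theta^2+(w_*/t)z\phi^2 .$$
The first term is bounded by (11), and the second is at most $kp/\Gamma$. For the third there are two cases.

- If $w_*\le2w_0$, then $w_*/t=o(1)$ by (9), and (11) applies.
- If $w_*>2w_0$, then (7) and (8) give $\ell(w)\le6\ell(w_*)w/w_*$. The third term is then at most $6u\theta^2\le6kp/\Gamma$.

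Taking expectations gives $\delta_2u\le(1+o(1))k\,\mathbb Ep$, which is the claim.

**Step 3: returning from $z$ to $s$.** Everywhere $\xi\le a\chi_0/q$. When $w=0$ this is property 2, and otherwise $\xi\le aw^{q-1}\le a$. By (8), $k\ge\Gamma tqa\chi_0$. Hence $\xi/k\le1/(q\Gamma\cdot qt)=o(1)$, by (3) and (9).

The function $F(s)=s/(s+k)$ is concave, and $kF'=(1-F)^2$. So
$$p=F(s-\xi)\le F(s)-F'(s)\xi\le F(s)-\xi/k+2F(s)\xi_+/k .$$
Taking expectations gives $\mathbb Ep\le(1+o(1))D(k)$.

By Step 2, $D(k)\ge(1-\eta)\delta_2/\Gamma$ for some $\eta=o(1)$. Now (1) gives $\mathcal B((1-\eta)n_2/\Gamma)\ge(1-\eta)\delta_2u$. Step 1 and the monotonicity of $\mathcal B$ finish the proof. ∎

### D.3 Proof of Theorem 4(2)

The maximum defining $b_q$ is attained at $2q/(1-q)$. Set
$$x=\max\Big\{\frac{2q}{1-q},\frac\epsilon4\Big\}\in\Big[\frac\epsilon4,2\Big],\qquad y=\frac{x^{1+q}}{b_q},\qquad k_1=\frac{\sigma^2\Gamma}{\delta_2}.$$
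Then $x(2+x)/(1+\epsilon/8)\le y\le x(2+x)$. Let a fraction $\rho=\epsilon\delta_2/(2\Gamma)$ of the eigenvalues of $S$ equal $s_1=k_1y$, and let the rest be zero.

**The learned weights.** Since $\mathbb P(w>0)>\delta_1>\rho$, some directions with $s=0$ have $w>0$. Property 2 and (6) then force $\nu=a\chi_0/q$, and $w=w_0$ on all such directions. All spikes have the same weight $w_1$, given by $s_1+\nu=ag(w_1)$, and on them $|\xi|\le q\nu$.

Because $\rho=o(\delta_2)$, properties 1 and 3 and the equation $\mathbb E\theta=\delta_2$ give
$$\mathbb P(w=w_0)=(1+o(1))\frac{\delta_1}{1-q},\qquad\sigma^2=(1+o(1))q\nu\delta_1,\qquad t=(1+o(1))\frac mq .$$
As $\chi_0q^{1+q}=c_q$, it follows that $b_qat^{1+q}=(1+o(1))k_1$.

Also $s_1/\nu=(1+o(1))yq\Gamma m\to\infty$ by (3). So $w_1\to\infty$ and $aw_1^{1+q}=(1+o(1))s_1$. Therefore $w_1/t=x+o(1)$.

**The two risks.** The learned representation has
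$$\frac{f_{\delta_2}}{\sigma^2}\ge1+\frac{\mathbb Es\phi^2}{\sigma^2}=1+\frac\epsilon2\cdot\frac y{1+x(2+x)}+o(1).$$
At $n=(1+\epsilon)n_2/\Gamma$, the bound $D(k)\le\sigma^2/k+\rho$ shows that the solution of $D(k)=n/d$ satisfies $k\le k_1/(1+\epsilon/2)$. Since $\mathcal B(n)=\sigma^2+\rho s_1k/(s_1+k)$,
$$\frac{\mathcal B(n)}{\sigma^2}\le1+\frac\epsilon2\cdot\frac y{1+(1+\epsilon/2)y}\le1+\frac\epsilon2\cdot\frac y{1+(1+\epsilon/4)x(2+x)} .$$
Both $x$ and $y$ lie in compact subsets of $(0,\infty)$ that depend only on $\epsilon$. So for all large $m$, the ratio $f_{\delta_2}/\mathcal B(n)$ is at least $1+\gamma$ for some $\gamma=\gamma(\epsilon)>0$. ∎
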